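# On the existence of solutions with logarithmically many scenarios to systems of quasivariational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider systems of $n$ quasivariational inclusions on compact convex subsets of $\mathbb R^d$, coupled by an upper semicontinuous multifunction with compact, possibly nonconvex values. A weak solution may use a different element of this multifunction (a scenario) for each test point. Under convexity and closedness assumptions on the inclusions, and with lower semicontinuous constraints, we prove that some exact solution uses only $O(d\log(2nd))$ scenarios altogether, in place of the Carathéodory number $nd+1$. This order is optimal for $n\ge(d+1)^3$. For fixed $d$, the optimal number is $\ln n/\ln(1+1/d)+O(\ln\ln n)$. The proof rests on a Kakutani-type theorem for multifunctions with nonconvex values. Applications to games and to traffic networks with discontinuous costs are given.

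**Keywords** Quasivariational inclusion problems · Weak solutions · Fixed points · Nonconvex multifunctions · Nash equilibria · Traffic networks

**Mathematics Subject Classification** 49J40 · 47H10 · 52A35 · 90B20

## 1 Introduction

The operator of a generalized quasivariational inequality is a multifunction $T$. We call the elements of $T(x)$ *scenarios*. When the values of $T$ are convex, or contractible, the classical theorems provide a solution at which one scenario works against all test points [5,7]. Otherwise one turns to weak solutions, where the scenario may change with the test point. Hai, Khanh and Quan [16] gave existence conditions for such solutions of general quasivariational inclusions, and systems were treated in [15]. In the corresponding weak equilibria of traffic networks [16,18], every comparison of two paths may use its own cost vector. Nonconvex values arise there naturally: a cost with jumps may have no equilibrium until its graph is closed (Example 3.2).

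How many scenarios does a weak solution need? The standard treatment of nonconvex values is to pass to convex hulls, as for discontinuous maps and games in [10,25]. For $n$ variational inequalities in $\mathbb R^d$, Carathéodory's theorem then gives $nd+1$ scenarios. The Sperner-type lemmas for products of simplices [12] give the same number. Sampling [3,20] makes the number logarithmic, but the solutions are only approximate, and the bound tends to infinity as the error tends to zero.

We show that, under the assumptions of Theorem 2.1, an exact solution exists with at most
$$33(d+1)\ln\big(2n(d+1)\big)+1$$
scenarios. We also construct problems showing that this order is optimal for $n\ge(d+1)^3$, and we find the exact leading term for fixed $d$. For $n<(d+1)^3$ our bounds may differ by a factor of order $\ln(d+1)$.

Rounding a fractional object obtained from a fixed-point theorem is a familiar method, see e.g. [1]. When the scenarios are vertices of a product of simplices, it gives a logarithmic upper bound through Lovász's estimate for covers [21]. For general problems we need a point that lies in the convex hull of a small random sample and depends continuously on the distribution. Rado's centerpoints [24], which underlie Greenberg's existence theorem [13], give the right constant for fixed $d$, but the known sample size for them is of order $d^2$ [17]. To reach the order $d\ln d$ we combine the isotropic position of Tyler and Forster [27,11] with an argument of Talagrand on subspaces of $L_1$ [26], see also [9]. The lower bound uses a random code and a search-tree argument going back to Monien [23].

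The remainder of this section contains the problem and the auxiliary results. In Sect. 2 we prove the existence theorem and its sharpness. Section 3 contains applications.

Let $A_1,\dots,A_n\subseteq\mathbb R^d$ be nonempty compact convex sets, $d\ge 1$, and let $A=\prod_iA_i$. Let $Z$ be a Hausdorff topological space and $Y$ a topological vector space. Consider multifunctions with nonempty values
$$S_{1i},S_{2i}:A\to2^{A_i},\quad T:A\to2^Z,\quad F_i:Z\times A_i\times A\to2^Y,\quad G_i:Z\times A\to2^Y.$$
Following [16], $r(U,V)$ stands for either of the relations $U\cap V\ne\emptyset$ and $U\subseteq V$. For a positive integer $k$ our problem is

(SIP$_k$) Find $\bar x\in A$ and $t^1,\dots,t^k\in T(\bar x)$ such that, for every $i$, $\bar x_i\in S_{1i}(\bar x)$ and
$$\forall y\in S_{2i}(\bar x)\ \ \exists j\le k:\quad r\big(F_i(t^j,y,\bar x),G_i(t^j,\bar x)\big).$$

The scenarios need not be distinct. We mention some particular cases.

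(a) For $n=1$, a solution of (SIP$_k$) solves problem (IP$_{r\alpha_2}$) of [16], with $T$ independent of $y$.

(b) With $Z=(\mathbb R^d)^n$, $F_i(t,y,x)=\{\langle t_i,y-x_i\rangle\}$ and $G_i\equiv\mathbb R_+$, we get a system of quasivariational inequalities.

(c) With $F_i(t,y,x)=\{u_i(t,x)-u_i(t,x_{-i},y)\}$ and $G_i\equiv\mathbb R_+$, we get a generalized game whose payoffs $u_i$ depend on a scenario.

We abbreviate upper and lower semicontinuous to usc and lsc, and call a multifunction closed if its graph is closed. The Euclidean norm is $|\cdot|$, and $a_+=\max\{a,0\}$. Besides the theorems of Kakutani, Helly and Carathéodory, we use the following results.

**Theorem 1.1** ([22, Theorem 3.1‴]) *An lsc multifunction from a metric space to $\mathbb R^d$ with nonempty convex values has a continuous selection.*

The selection can be taken through any given point of the graph, since shrinking one value to a singleton preserves lower semicontinuity.

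**Theorem 1.2** ([19, inequality (4.20) in the proof of Theorem 4.12]) *Let $V\subseteq\mathbb R^k$ be nonempty and bounded, $\theta>0$, and let $\epsilon_1,\dots,\epsilon_k$ be independent uniform random signs. Then*
$$\mathbb E\exp\Big(\theta\sup_{v\in V}\sum_j\epsilon_j(v_j)_+\Big)\le\mathbb E\exp\Big(\theta\sup_{v\in V}\sum_j\epsilon_jv_j\Big).$$

## 2 The main results

For $k>d$ set
$$\delta(k,d)=\min\left\{2(d+1)e^{-k/(33(d+1))},\ \binom kd\Big(\frac d{d+1}\Big)^{k-d}\right\}.$$
Our condition on the number of scenarios is
$$k>d\quad\text{and}\quad n\,\delta(k,d)<1.\tag{1}$$
It holds whenever $k>33(d+1)\ln(2n(d+1))$. Put $\mathcal G=\{(t,x)\mid x\in A,\ t\in T(x)\}$ and
$$P_i(t,x)=\{y\in A_i\mid r(F_i(t,y,x),G_i(t,x))\text{ fails}\}.$$

**Theorem 2.1** *Assume, for every $i$, that*

*(i) $T$ is usc and has compact values;*

*(ii) $x_i\notin\operatorname{co}P_i(t,x)$ for all $(t,x)\in\mathcal G$;*

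*(iii) the set $\{(t,x,y)\in\mathcal G\times A_i\mid r(F_i(t,y,x),G_i(t,x))\}$ is closed;*

*(iv) $S_{2i}$ is lsc, $\operatorname{co}S_{2i}(x)\subseteq S_{1i}(x)$ for all $x$, and $E_i=\{x\in A\mid x_i\in S_{1i}(x)\}$ is closed.*

*Then (SIP$_k$) has a solution for every $k$ satisfying (1).*

We derive it from the following fixed-point theorem, in which the values need not be convex.

**Theorem 2.2** *Let $\Phi:A\to2^A$ be closed with nonempty values, and let $k$ satisfy (1). Then there are $\bar x\in A$ and $z^1,\dots,z^k\in\Phi(\bar x)$ such that*
$$\bar x_i\in\operatorname{co}\{z_i^1,\dots,z_i^k\}\quad\text{for all }i=1,\dots,n.$$

The main step is the choice of a center for a distribution.

**Lemma 2.1** *Let $p_1,\dots,p_M\in\mathbb R^d$, $k>d$ and $\varepsilon>0$. Let $\Sigma$ be the simplex of probability vectors on $\{1,\dots,M\}$. There is a closed multifunction $C$ from $\Sigma$ to $\operatorname{co}\{p_1,\dots,p_M\}$, with nonempty convex values, having the following property. If $c\in C(\pi)$ and $l_1,\dots,l_k$ are independent with law $\pi$, then*
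$$\mathbb P\big\{\operatorname{dist}(c,\operatorname{co}\{p_{l_1},\dots,p_{l_k}\})>\varepsilon\big\}\le\delta(k,d).$$

*Proof* It suffices to construct one multifunction for each of the two terms in $\delta(k,d)$. Steps 1–3 treat the first term and Step 4 the second. Write $D=d+1$.

*Step 1. Isotropic position.* Let $l$ have law $\pi$, and let $\zeta$ be independent of $l$ and uniform in the unit ball of $\mathbb R^d$. Put $X=(p_l+\varepsilon\zeta,1)\in\mathbb R^D$. Then $1\le|X|\le R$ for a constant $R$. There is a constant $b$, independent of $\pi$, such that
$$\mathbb E\ln|\langle v,X\rangle|\ge-b\quad\text{for all unit vectors }v=(v',v_D).\tag{2}$$
Indeed, if $|v'|\le1/(4R)$, then $|\langle v,X\rangle|\ge1/2$. Otherwise $\langle v,X\rangle$ has a density bounded independently of $v$ and $\pi$.

On the positive definite matrices of determinant 1 consider
$$\Lambda(\pi,Q)=\mathbb E\ln\langle QX,X\rangle.$$
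This function is jointly continuous, and $\Lambda(\pi,I)\le2\ln R$. By (2), $\Lambda(\pi,Q)\ge\ln\lambda_{\max}(Q)-2b$. Hence $\Lambda(\pi,\cdot)$ has minimizers, and they lie in a compact set independent of $\pi$.

Two distinct matrices of our class can be written as $B^\top B$ and $B^\top e^HB$, where $H=\operatorname{diag}(h_a)\ne0$ has trace zero. Almost surely all coordinates of $BX$ are nonzero, and then $s\mapsto\ln\sum_ae^{sh_a}(BX)_a^2$ is strictly convex. So the minimizer $Q(\pi)$ is unique, and therefore continuous in $\pi$.

From now on let $B=Q(\pi)^{1/2}$ and $W=BX/|BX|$. Differentiating $\Lambda(\pi,Be^{sH}B)$ at $s=0$ gives $\mathbb E\langle HW,W\rangle=0$ for every symmetric $H$ of trace zero. Thus
$$|W|=1,\qquad\mathbb E\,WW^\top=I/D.\tag{3}$$

*Step 2. Sampling.* Let $W_1,\dots,W_k$ be independent copies of $W$. We claim that
$$\mathbb P\{\mathbb EW\notin\operatorname{cone}(W_1,\dots,W_k)\}\le2De^{-k/(33D)},\tag{4}$$
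where cone denotes the set of nonnegative combinations. By (3), $\|u\|=\mathbb E|\langle u,W\rangle|$ is a norm on $\mathbb R^D$. Put
$$\Xi=\sup_{\|u\|\le1}\sum_{j=1}^k\big(\mathbb E\langle u,W\rangle_+-\langle u,W_j\rangle_+\big).$$
If the event in (4) occurs, separation gives $u$ with $\|u\|=1$, $\mathbb E\langle u,W\rangle>0$ and $\langle u,W_j\rangle\le0$ for all $j$. Then $\mathbb E\langle u,W\rangle_+\ge1/2$, so $\Xi\ge k/2$.

Take further independent copies $W'_j$ and independent signs $\epsilon_j$. Let $g=\sum_j\epsilon_jW_j$ and $\theta=1/(8D)$. Using in turn Jensen's inequality with symmetry, the Cauchy–Schwarz inequality and Theorem 1.2, we obtain
$$\begin{aligned}\mathbb Ee^{\theta\Xi}&\le\mathbb E\exp\Big(\theta\sup_{\|u\|\le1}\sum_j\epsilon_j\big(\langle u,W'_j\rangle_+-\langle u,W_j\rangle_+\big)\Big)\\&\le\mathbb E\exp\Big(2\theta\sup_{\|u\|\le1}\sum_j\epsilon_j\langle u,W_j\rangle_+\Big)\le\mathbb E\sup_{\|u\|=1}e^{2\theta\langle u,g\rangle}.\end{aligned}$$

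Let $\|u\|=1$. By (3), $|u|^2/D=\mathbb E\langle u,W\rangle^2\le|u|$, so $|u|\le D$. Thus $|\langle u,W\rangle|$ is a probability density bounded by $D$. Write $\mathbb E_W$ for the expectation over $W$ with $g$ fixed. By (3) again,
$$2\theta\langle u,g\rangle=\tfrac14\,\mathbb E_W\big[\langle u,W\rangle\langle W,g\rangle\big].$$
Jensen's inequality for the above density yields
$$e^{2\theta\langle u,g\rangle}\le\mathbb E_W\big[|\langle u,W\rangle|\,e^{|\langle W,g\rangle|/4}\big]\le2D\,\mathbb E_W\cosh\frac{\langle W,g\rangle}4.$$
The last expression does not depend on $u$. Let $\gamma=\cosh(1/4)-1<0.0315$. For $|a|\le1$ we have $\cosh(a/4)\le1+\gamma a^2$. Hence, for every fixed unit vector $w$,
$$\mathbb E\cosh\frac{\langle w,g\rangle}4=\Big(\mathbb E\cosh\frac{\langle w,W\rangle}4\Big)^k\le\Big(1+\frac\gamma D\Big)^k.$$
By Markov's inequality, $\mathbb P\{\Xi\ge k/2\}\le2D\exp\big((\gamma-\frac1{16})\frac kD\big)$. Since $\frac1{16}-\gamma>\frac1{33}$, this proves (4).

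*Step 3. The center.* The last coordinate of $B^{-1}\mathbb EW=\mathbb E(X/|BX|)$ is positive. So this vector is a positive multiple of $(c(\pi),1)$, where $c(\pi)\in\mathbb R^d$ is continuous in $\pi$.

Let $W_j$ come from $X_j=(p_{l_j}+\varepsilon\zeta_j,1)$. If $\mathbb EW\in\operatorname{cone}(W_1,\dots,W_k)$, then $(c(\pi),1)$ is a nonnegative combination of the $X_j$. The last coordinate shows that the combination is convex. Hence $c(\pi)$ is within $\varepsilon$ of $\operatorname{co}\{p_{l_1},\dots,p_{l_k}\}$. Let $C(\pi)$ consist of the metric projection of $c(\pi)$ onto $\operatorname{co}\{p_1,\dots,p_M\}$. The projection does not increase this distance, so (4) gives the first bound.

*Step 4. Centerpoints.* Now let $C(\pi)$ be the intersection of the sets $\operatorname{co}\{p_l\mid l\in L\}$ over all $L$ with $\pi(L)>d/(d+1)$. Any $d+1$ such sets $L$ have a common element, so $C(\pi)\ne\emptyset$ by Helly's theorem. The values are convex, and $C$ is closed because the condition on $\pi(L)$ is open. If $c\in C(\pi)$, then an open half-space not containing $c$ has probability at most $d/(d+1)$.

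We count as in [8]. Suppose that $c$ is outside the convex hull of the sample, and let $p$ be the nearest point of that hull. The whole sample lies in the half-space $\{z\mid\langle p-c,z-c\rangle>0\}$. By Carathéodory's theorem in the supporting hyperplane at $p$, there is a set $J$ of $d$ positions with $p\in\operatorname{co}\{p_{l_j}\mid j\in J\}$. Then $p$ is also the nearest point of this smaller hull, so the half-space is determined by $(l_j)_{j\in J}$. For fixed $J$, the other $k-d$ points fall in it with conditional probability at most $(d/(d+1))^{k-d}$. Summing over $J$ gives the second bound. □

*Proof of Theorem 2.2* Fix $\varepsilon>0$. Cover $A$ by open balls of radius $\varepsilon$ with centers $a^1,\dots,a^M\in A$. Let $\pi:A\to\Sigma$ be a subordinate continuous partition of unity, and choose $v^l\in\Phi(a^l)$. Let $C_i$ be given by Lemma 2.1 for the points $v_i^1,\dots,v_i^M$. By Kakutani's theorem there is $x\in A$ with $x_i\in C_i(\pi(x))$ for all $i$.

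Draw one sample $l_1,\dots,l_k$ from $\pi(x)$. By (1), with positive probability
$$\operatorname{dist}\big(x_i,\operatorname{co}\{v_i^{l_1},\dots,v_i^{l_k}\}\big)\le\varepsilon\quad\text{for all }i.$$
Also $|a^{l_j}-x|<\varepsilon$, since $\pi_{l_j}(x)>0$. The number $k$ does not depend on $\varepsilon$. Let $\varepsilon\to0$ along a sequence for which $x$ and $v^{l_1},\dots,v^{l_k}$ converge. As $\Phi$ is closed, the limits have the required properties. □

*Proof of Theorem 2.1* By (i), $\mathcal G$ is a compact Hausdorff space. By (iv), so is
$$\Omega=\Big\{(x,t^1,\dots,t^k)\ \Big|\ x\in\bigcap_iE_i,\ \ t^1,\dots,t^k\in T(x)\Big\}.$$
Suppose that (SIP$_k$) has no solution. Then for each point of $\Omega$ there are $i$ and $y\in S_{2i}(x)\cap\bigcap_jP_i(t^j,x)$. The multifunction $\operatorname{co}S_{2i}$ is lsc, so it has a continuous selection $h$ with $h(x)=y$. By (iii), the relation $h(x)\in\bigcap_jP_i(t^j,x)$ persists on a compact neighborhood of the given point.

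Thus $\Omega$ is covered by finitely many compact sets $\Omega_l$, each with an index $i(l)$ and a selection $h_l$ for which this relation holds on $\Omega_l$. The set
$$R_i=\{(t^j,x,h_l(x))\mid i(l)=i,\ (x,t^1,\dots,t^k)\in\Omega_l,\ j\le k\}$$
is a compact subset of the graph of $P_i$.

For $(t,x)\in\mathcal G$, the section of $R_i$ at $(t,x)$ has a compact, possibly empty convex hull, which misses $x_i$ by (ii). So there is a vector $\xi$ with $\langle\xi,y-x_i\rangle>1$ on this section. Since $R_i$ is compact, the same $\xi$ serves in a neighborhood of $(t,x)$. A partition of unity gives a continuous $\xi_i:\mathcal G\to\mathbb R^d$ with
$$\langle\xi_i(t,x),y-x_i\rangle>1\quad\text{for all }(t,x,y)\in R_i.\tag{5}$$

Let $K_i(x)$ be the convex hull of the points $h_l(x)$ with $i(l)=i$. If there is no such $l$, use any one continuous selection of $\operatorname{co}S_{2i}$. Then $K_i$ is Hausdorff continuous and $K_i(x)\subseteq S_{1i}(x)$. Choose $\eta>0$ with $\eta|\xi_i|^2\le4$ on $\mathcal G$ for all $i$. Let $z_i(t,x)$ be the metric projection of $x_i+\eta\xi_i(t,x)$ onto $K_i(x)$. The map $z=(z_i)$ is continuous, so $\Phi(x)=\{z(t,x)\mid t\in T(x)\}$ has a compact graph.

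Theorem 2.2 gives $x$ and $t^1,\dots,t^k\in T(x)$ with $x_i\in\operatorname{co}\{z_i(t^j,x)\mid j\le k\}$ for all $i$. In particular $x_i\in K_i(x)$ for all $i$, so $(x,t^1,\dots,t^k)$ lies in some $\Omega_l$. For $i=i(l)$ put
$$w=h_l(x)-x_i,\qquad v^j=z_i(t^j,x)-x_i,\qquad\xi^j=\xi_i(t^j,x).$$
The projection inequality reads $\langle\eta\xi^j-v^j,w-v^j\rangle\le0$. Together with (5) it gives
$$\langle v^j,w\rangle\ge\eta\langle\xi^j,w\rangle+|v^j|^2-\eta\langle\xi^j,v^j\rangle>\eta-\tfrac14\eta^2|\xi^j|^2\ge0$$
for every $j$. This contradicts $0\in\operatorname{co}\{v^1,\dots,v^k\}$. □

**Remark 2.1**

(i) Theorem 2.2 applies to the closure of the graph of an arbitrary map $f:A\to A$. The points $z^j$ are then limit values of $f$ at $\bar x$.

(ii) Theorem 2.1 does not contain Theorem 2.1 of [16], which allows infinite dimensions and assumes closedness for each $y$ separately. Finite dimension is needed for a bound on $k$, by Theorem 2.3 below. On the other hand, we require less of the constraints. If $S_1=S_2$, the assumptions of [16] make each set $S_2^{-1}(y)$, $y\in A$, both open and closed, so $S_2(x)\cap A$ cannot move. Assumption (iv) allows moving constraints, as in [6].

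We turn to the lower bound. Let $\mathbb Z_D$ be the integers modulo $D=d+1$, and let $\Delta$ be the $d$-dimensional simplex of probability vectors on $\mathbb Z_D$. The elements of $\mathbb Z_D^n$ are called words.

**Theorem 2.3** *Assume that $k\le d$, or that $n\ge2$ and*
$$n\Big(\frac d{d+1}\Big)^k\ge2k^2\ln n.\tag{6}$$
*Then there is a closed multifunction $\Psi$ from $\Delta^n$ to $\mathbb Z_D^n$, with nonempty values, such that for all $x\in\Delta^n$ and $w^1,\dots,w^k\in\Psi(x)$,*
$$x_{is}>0\quad\text{and}\quad s\notin\{w_i^1,\dots,w_i^k\}\quad\text{for some }i\text{ and }s.\tag{7}$$
*Consequently, neither Theorem 2.1 nor Theorem 2.2 holds for such a $k$.*

*Proof* If $k\le d$, let $\Psi(x)$ consist of the words $(s,\dots,s)$ for which $x_{1s}$ is minimal. If (7) fails for $i=1$, then every positive coordinate of $x_1$ is minimal. So all $d+1$ coordinates are positive, and $k\ge d+1$, a contradiction.

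Now let $k\ge D$ and assume (6). Then $n\ge k\ge D\ge2$. Put $m=n^k$ and $\nu=\lfloor n/k\rfloor$. Note that $k^2\nu\ge2k\nu>n$.

*Step 1. A code.* Identify the faces of $\Delta^n$ with the tuples $\sigma=(\sigma_1,\dots,\sigma_n)$ of nonempty subsets of $\mathbb Z_D$. Choose words $c^1,\dots,c^m$ independently and uniformly. Say that $L\subseteq\{1,\dots,m\}$ *covers* $\sigma$ if $|L|\le k$ and $\sigma_i\subseteq\{c_i^j\mid j\in L\}$ for all $i$.

By (6), a given $L$ covers a given vertex with probability at most
$$\big(1-(d/D)^k\big)^n\le n^{-2k^2}.$$
These events are independent for disjoint sets $L$. So the probability that some vertex is covered by each of $\nu$ pairwise disjoint sets is at most
$$D^nm^{k\nu}n^{-2k^2\nu}=D^nn^{-k^2\nu}<1.$$
Fix words for which this does not happen. Then no face has $\nu$ pairwise disjoint covering sets.

*Step 2. Labels of the faces.* Let $\mathcal B_\sigma$ be the family of subsets of $\{1,\dots,m\}$ that have at most $n-1$ elements and meet every set covering $\sigma$. It is nonempty: it contains the union of a maximal disjoint family of covering sets, which has at most $k(\nu-1)<n$ elements.

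Call $L$ *$\sigma$-safe* if it is disjoint from some member of $\mathcal B_\sigma$. The empty set is $\sigma$-safe, subsets of $\sigma$-safe sets are $\sigma$-safe, and a $\sigma$-safe set does not cover $\sigma$. If $\sigma\subseteq\tau$, then $\mathcal B_\sigma\subseteq\mathcal B_\tau$, so $\sigma$-safe sets are $\tau$-safe.

We claim that each face $\sigma$ has a label $\ell(\sigma)\in\{1,\dots,m\}$ such that
$$L\text{ is }\sigma\text{-safe and }|L|<k\quad\Longrightarrow\quad L\cup\{\ell(\sigma)\}\text{ is }\sigma\text{-safe}.\tag{8}$$
For each $\sigma$-safe $J$ fix $B(J)\in\mathcal B_\sigma$ disjoint from $J$. Call a sequence $(j_1,\dots,j_h)$, $0\le h<k$, admissible if its terms form a $\sigma$-safe set and $j_a\in B(\{j_1,\dots,j_{a-1}\})$ for all $a$. Its terms are then distinct. There are at most $(n-1)^h$ admissible sequences of length $h$. Hence the union of the sets $B(\{j_1,\dots,j_h\})$ over all admissible sequences has at most $\sum_{h=1}^k(n-1)^h<m$ elements. Choose $\ell(\sigma)$ outside this union.

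Given $L$ as in (8), take a longest admissible sequence with terms in $L$. The corresponding set $B$ misses $L$, for otherwise the sequence could be extended. It also misses $\ell(\sigma)$. This proves (8).

By induction, for every chain $\sigma^1\subseteq\dots\subseteq\sigma^h$ with $h\le k$, the set $\{\ell(\sigma^1),\dots,\ell(\sigma^h)\}$ is $\sigma^h$-safe.

*Step 3. The multifunction.* Let $\beta_\sigma(x)$ be the barycentric coordinates of $x$ in the barycentric subdivision of $\Delta^n$. They are continuous. The faces with $\beta_\sigma(x)>0$ form a chain whose largest member is the support $\tau$ of $x$. Define
$$\Psi(x)=\{c^{\ell(\sigma)}\mid\beta_\sigma(x)=\max_{\sigma'}\beta_{\sigma'}(x)\}.$$
This multifunction is closed and has nonempty values. Any $k$ words in $\Psi(x)$ come from a chain of at most $k$ faces of $\tau$. The labels of these faces form a $\tau$-safe set, which does not cover $\tau$. This is (7).

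*The consequences.* Regarding words as vertices of $\Delta^n$, we see from (7) that the conclusion of Theorem 2.2 fails for $\Phi=\Psi$. For Theorem 2.1, associate with each word $w$ the vector $t(w)$ given by
$$t_{is}(w)=(s-w_i)\bmod D\ \in\{0,\dots,d\}.\tag{9}$$
Take $T(x)=\{t(w)\mid w\in\Psi(x)\}$, $S_{1i}=S_{2i}\equiv\Delta$, $F_i(t,y,x)=\{\langle t_i,y-x_i\rangle\}$ and $G_i\equiv\mathbb R_+$. Assumptions (i)–(iv) hold. For $i,s$ as in (7) we have $t_{i,s-1}(w^j)<t_{is}(w^j)$ for every $j$. So $y=x_i+x_{is}(e_{s-1}-e_s)$ violates the $i$th inclusion in all $k$ scenarios. □

Let $\kappa(n,d)$ be the least $k$ such that (SIP$_k$) is solvable for all data satisfying (i)–(iv).

**Corollary 2.1** *For $n\ge2$ and $d\ge1$,*
$$\max\left\{d+1,\ \frac{\ln n-\ln\big(2(d+1)^2\ln^3n\big)}{\ln(1+1/d)}\right\}\le\kappa(n,d)\le33(d+1)\ln\big(2n(d+1)\big)+1.$$
*For $n\ge(d+1)^3$, the ratio $\kappa(n,d)/(d\ln n)$ lies between two positive absolute constants. For fixed $d$ and $n\to\infty$,*
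$$\kappa(n,d)=\frac{\ln n}{\ln(1+1/d)}+O(\ln\ln n).$$

*Proof* The upper bound follows from Theorem 2.1, and $\kappa(n,d)\ge d+1$ from Theorem 2.3. Let $k$ be the integer part of the fraction on the left, and assume $k>d$. As $\ln(1+1/d)\ge1/(d+1)$, we have $k\le(d+1)\ln n$. Therefore
$$n\Big(\frac d{d+1}\Big)^k\ge2(d+1)^2\ln^3n\ge2k^2\ln n,$$
and $\kappa(n,d)\ge k+1$.

If $n\ge(d+1)^3$, the upper bound is $O(d\ln n)$. The fraction is at least $\frac14d\ln n$ once $n$ exceeds an absolute constant, and for smaller $n$ the bound $d+1$ suffices.

Finally, fix $d$ and take $k=\lceil(\ln n+(d+1)\ln\ln n)/\ln(1+1/d)\rceil$. The second term in $\delta$ gives $n\delta(k,d)\le ek^d/(\ln n)^{d+1}\to0$, so (1) holds for large $n$. □

## 3 Applications

In Sects. 3.1 and 3.2 we assume that $k$ satisfies (1) and that $T$ is usc with nonempty compact values. We also assume that each $S_i:A\to2^{A_i}$ is lsc with nonempty convex values and that $\{x\mid x_i\in S_i(x)\}$ is closed.

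### 3.1 Quasivariational inequalities

**Corollary 3.1** *Let $Z=(\mathbb R^d)^n$. There are $\bar x\in A$, scenarios $t^1,\dots,t^k\in T(\bar x)$ and probability vectors $\lambda_1,\dots,\lambda_n\in\mathbb R^k$ such that, for every $i$, $\bar x_i\in S_i(\bar x)$ and*
$$\Big\langle\sum_j\lambda_{ij}t_i^j,\ y-\bar x_i\Big\rangle\ge0\quad\text{for all }y\in S_i(\bar x).$$

*Proof* Apply Theorem 2.1 to case (b) of Sect. 1. The convex set $\{(\langle t_i^j,y-\bar x_i\rangle)_{j\le k}\mid y\in S_i(\bar x)\}$ misses the open negative orthant. Separating the two sets gives $\lambda_i$. □

The scenarios are common to all inequalities, but the weights are not. With common weights, Carathéodory's bound cannot be improved.

**Example 3.1** Let $N=nd$ and $S_i\equiv A_i=[-1,1]^d$. Take affinely independent $a_0,\dots,a_N\in\mathbb R^N$ with sum zero, and let $T(x)$ consist of those $a_l$ which maximize $\langle a_l,x\rangle$. Suppose that $t\in\operatorname{co}T(x)$ and $\langle t,y-x\rangle\ge0$ for all $y\in A$. Taking $y=0$ gives $\max_l\langle a_l,x\rangle\le0$, so $x=0$. Then $t=0$, which requires all $nd+1$ scenarios.

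### 3.2 Nash equilibria

**Corollary 3.2** *Let the payoffs $u_i:Z\times A\to\mathbb R$ be continuous and quasiconcave in $x_i$. There are $\bar x\in\prod_iS_i(\bar x)$ and $t^1,\dots,t^k\in T(\bar x)$ such that no player has a feasible deviation which is profitable in all $k$ scenarios. If $u_i$ is concave in $x_i$, then $\bar x_i$ maximizes over $S_i(\bar x)$ the expected payoff of player $i$ for some probability distribution on these scenarios.*

*Proof* Apply Theorem 2.1 to case (c). For concave $u_i$, the set
$$\big\{\big(u_i(t^j,\bar x)-u_i(t^j,\bar x_{-i},y)\big)_{j\le k}\ \big|\ y\in S_i(\bar x)\big\}+\mathbb R_+^k$$
is convex and misses the open negative orthant. Separate as before. □

### 3.3 Traffic networks

We use the model of [16]. There are $n$ origin/destination (O/D) pairs. The $i$th pair is joined by a set $\mathcal P_i$ of at most $\rho$ paths, where $\rho\ge2$. Path flows lie in $A=\{f\mid0\le f_s\le\Gamma_s\}$, and $(\phi f)_i=\sum_{s\in\mathcal P_i}f_s$. Given a continuous demand $g:A\to\mathbb R^n$ and a tolerance $\varepsilon(f)\ge0$, put
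$$S(f)=\{h\in A\mid|\phi h-g(f)|\le\varepsilon(f)\}.$$
We assume that these sets are nonempty. The multifunction $T$ assigns to each flow a set of path cost vectors.

**Definition 3.1** A flow $\bar f\in S(\bar f)$ is a *weak equilibrium flow with $k$ scenarios* if there are $t^1,\dots,t^k\in T(\bar f)$ such that, for all $i$ and all $q,s\in\mathcal P_i$, some $j\le k$ satisfies
$$t_q^j<t_s^j\quad\Longrightarrow\quad\bar f_q=\Gamma_q\ \text{ or }\ \bar f_s=0.$$

With no bound on $k$, this is the weak equilibrium of [16,18].

**Corollary 3.3** *Let $T$ be usc with nonempty compact values. Then a weak equilibrium flow with $k$ scenarios exists whenever $k>33(\rho+1)\ln(2n(\rho+1))$. For fixed $\rho$, the least $k$ that suffices for all such networks with constant demands is*
$$\frac{\ln n}{\ln(\rho/(\rho-1))}+O(\ln\ln n).$$

*Proof* Let $\tilde g(f)$ be the projection of $g(f)$ onto the box $\phi(A)$. It is continuous, and $|\tilde g(f)-g(f)|\le\varepsilon(f)$ because $S(f)\ne\emptyset$. Let $A_i$ be the box of flows of the $i$th pair, and put
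$$S_i(f)=\Big\{h\in A_i\ \Big|\ \sum_sh_s=\tilde g_i(f)\Big\}.$$
Then $\prod_iS_i(f)\subseteq S(f)$, and $S_i$ is closed with nonempty convex values. It is lsc, since each point of $S_i(f)$ is within $|\tilde g_i(f)-\tilde g_i(f')|$ of $S_i(f')$.

Apply Theorem 2.1 to case (b), with $d=\rho$. If $\bar f_q<\Gamma_q$ and $\bar f_s>0$, a small transfer from $s$ to $q$ stays in $S_i(\bar f)$. Hence $t_q^j\ge t_s^j$ for some $j$. For constant demands we may replace $A_i$ by the constant set $S_i$ and take $d=\rho-1$. Corollary 2.1 then gives the asymptotic upper bound.

For the lower bound, take $\rho$ parallel paths for each pair, capacities 2, unit demands and zero tolerance. The feasible flows form $\Delta^n$, with $d=\rho-1$. Use the costs (9), extended to $A$ through the metric projection onto $\Delta^n$. Under (6), for any feasible flow and any $k$ of its scenarios, (7) gives a used path $s$ that is more expensive than the unsaturated path $s-1$ in all of them. The computation in Corollary 2.1 completes the proof. □

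**Example 3.2** In Example 3.3 of [16], each of $n$ pairs has two paths $s=1,2$ of capacity 2. Path $s$ costs 0 if $f_s\le1$, and $s$ otherwise. With demands 3 and zero tolerance there is no equilibrium, contrary to the conclusion drawn there. Indeed, if $f_1=2$, then path 2 is cheaper and unsaturated. If $f_1<2$, then path 1 is cheaper and unsaturated. In both cases the other path is used.

Closing the graph of the cost restores existence, but produces nonconvex values with up to $2^n$ elements. Corollary 3.3 applies to the closure of the graph of *any* bounded cost function on this network, however the pairs interact. For feasible constant demands, $\log_2n+O(\ln\ln n)$ limit cost vectors always suffice, and the leading term cannot be lowered.

### 3.4 Points in many simplices

Lemma 2.1 also bears on Bárány's first selection lemma [2].

**Corollary 3.4** *For every finitely supported probability distribution on $\mathbb R^d$, some point lies in the convex hull of $d+1$ independent samples with probability at least $\frac12\big(91\ln(4d+4)\big)^{-(d+1)}$.*

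*Proof* Put $D=d+1$ and $k=\lceil33D\ln(4D)\rceil$, so that $\delta(k,d)\le1/2$. Let $\varepsilon\to0$ in Lemma 2.1. There are finitely many possible samples, so a limit $c$ of the centers lies in the convex hull of $k$ samples with probability at least $1/2$. By Carathéodory's theorem, it lies in the hull of $D$ samples with probability at least $\frac12\binom kD^{-1}$. Finally, $\binom kD\le(ek/D)^D\le(91\ln(4D))^D$. □

This bound is $e^{-(1+o(1))d\ln\ln d}$, whereas Gromov's bound [14] is $e^{-(1+o(1))d\ln d}$. No bound better than $e^{-(1+o(1))d}$ is possible [4].
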